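# The Cost of Convexifying the Lagrangian: Logarithmic Branch-and-Bound Certificates Using Bound-Factor Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the Lagrangian of a nonconvex quadratic program by a convex underestimate makes each bound tractable, at the price of additional branching. We study this price when the underestimate may use the bound-factor products of the Reformulation–Linearization Technique. For every fixed quadratic function of $n$ variables on a box, $O(\log(1/\varepsilon))$ sub-boxes certify the minimum to within $\varepsilon$, whatever the Hessian or the dimension of the optimal set. A branch-and-bound tree needs at most a further factor of $(\log\log(1/\varepsilon))^{n-1}$. Both bounds extend to every fixed quadratically constrained problem whose optimal value is proved by finitely many exact Lagrangian bounds. For box-constrained problems, a matrix condition decides whether the number of boxes is bounded or of exactly logarithmic order. Examples show that trees can require a power of $\log\log(1/\varepsilon)$ with exponent linear in $n$, and that degenerate linear equations can force $\Omega(\log^{n/8}(1/\varepsilon))$ boxes. The results concern smallest certificates, and their constants depend on the instance.

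**Key words:** Lagrangian dual, Convex underestimate, Reformulation–Linearization Technique, Cluster problem, Copositive matrix

## 1. Introduction

We consider a feasible instance of

$$
\text{(QCQP)}\qquad z^*=\min\{f^0(x):\ f^i(x)\le b_i,\ i=1,\dots,m,\ \ x\in X\},
$$

where $X\subset\mathbb R^n$ is a box and each $f^i$ is quadratic. For multipliers $v\ge0$, the minimum of the Lagrangian

$$
\phi(x,v)=f^0(x)+\sum_{i=1}^m v_i[f^i(x)-b_i]
$$

over a sub-box is a valid lower bound on that sub-box. Ben-Tal et al. [5] and Dür and Horst [11] showed that partitioning drives the duality gap to zero.

Computing this minimum is NP-hard. The LagInt algorithm of Van Voorhis [23] therefore minimizes a convex underestimate of $\phi$, and uses the interval Newton method to dispose of the boxes around the solution. That paper compares LagInt with the Reformulation–Linearization Technique (RLT) [21], and closes by suggesting that the two be integrated.

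This raises a quantitative question. Suppose that exact Lagrangian bounds prove optimality with finitely many boxes. *How many boxes are needed when each Lagrangian is replaced by a convex underestimate that may use the RLT products?* The basic case is $m=0$, where the exact bound needs a single box.

The combined bound itself is well known. Sherali and Tuncbilek [22] added convexity to RLT. Anstreicher [2, 3] studied the semidefinite relaxation with RLT constraints, of which our bound is the dual form. It is exact on a box in two variables [4], and stronger formulations are exact for certain sparse problems [15]. Burer and Vandenbussche [6] obtain a finite algorithm for quadratic programs by branching on complementarity conditions instead of on boxes.

Box counts have been studied under the name of the cluster problem [10, 14, 24]. These analyses cover the near-optimal region by small cubes. For second-order bounds, they give a bounded number of cubes per level at an isolated nondegenerate minimizer. If the optimal set has dimension $d$, such a cover uses at least order $\varepsilon^{-d/2}$ cubes of side $\sqrt\varepsilon$.

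We prove the following for fixed instances and an absolute tolerance $\varepsilon\to0$.

1. Every box-constrained problem has a certificate with $O(\log(1/\varepsilon))$ boxes, and a tree with $O(\log(1/\varepsilon)(\log\log(1/\varepsilon))^{n-1})$ leaves. No regularity is assumed.
2. The same bounds hold for QCQP when finitely many exact Lagrangian bounds prove optimality. This includes problems with linear equations whose minimizers are nondegenerate, provided the RLT products of the equations are included.
3. A box-constrained problem either has a finite tree for $\varepsilon=0$ or needs $\Theta(\log(1/\varepsilon))$ boxes. A matrix condition at the minimizers separates the two cases.
4. For $n=5r$, a box-constrained problem can force $\Omega(\log(1/\varepsilon)(\log\log(1/\varepsilon))^{r-1})$ leaves in every tree. For $n=8r$, degenerate linear equations can force $\Omega(\log^r(1/\varepsilon))$ boxes.

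Our construction uses knowledge of the faces that contain minimizers. It shows what the bounds can achieve with good branching, and is not a practical branching rule. Range reduction and Newton steps are not modeled.

Section two defines the bound and shows that both of its ingredients are needed. Section three proves the upper bounds, section four treats finite termination, and section five gives the worst-case examples. Section six lists open questions.

## 2. Convex underestimates and bound-factor products

Let $B=[\ell,u]$ be a box with positive widths. Let $P(B)$ be the cone generated by products of two affine functions that are nonnegative on $B$. Equivalently, $P(B)$ is generated by products of two of the *bound factors* $x_j-\ell_j$ and $u_j-x_j$. For a quadratic function $q$ with quadratic part $x^TQx$, define

$$
\beta(q,B)=\sup\Big\{\min_{x\in B}\,[q(x)-\rho(x)]:\ \rho\in P(B),\ q-\rho\text{ convex}\Big\}.
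$$

Both underestimates of [23] use a diagonal shift $\rho=\sum_jp_j(x_j-\ell_j)(u_j-x_j)$ with $p\ge0$, as do the αBB method [1] and the spectral relaxations of [18]. Taking $p_j=\|Q\|$ gives

$$
\beta(q,B)\ge\min_Bq-\tfrac14\|Q\|\,\|u-\ell\|^2. \tag{1}
$$

Also, $\beta(q,B')\ge\beta(q,B)$ whenever $B'\subseteq B$.

A box is *fathomed* if $\sup_{v\ge0}\beta(\phi(\cdot,v),B)\ge z^*-\varepsilon$. We count boxes in two ways.

- $N(\varepsilon)$ is the least number of fathomed boxes that cover $X$.
- $T(\varepsilon)$ is the least number of leaves in a tree that starts from $X$, branches by cuts $x_j\le a$ or $x_j\ge a$, and has only fathomed leaves.

Clearly $N(\varepsilon)\le T(\varepsilon)$. Throughout, $\log$ has base two and $0<\varepsilon\le1/4$ unless stated otherwise.

To show that a box is not fathomed, we use a *pseudo-expectation* on $B$. This is a linear functional $E$ on quadratic polynomials that satisfies $E1=1$ and is nonnegative on $P(B)$ and on squares of affine functions. Its mean $\bar x=(Ex_j)_j$ lies in $B$. If $q-\rho$ is convex, then $(q-\rho)(\bar x)\le E(q-\rho)\le Eq$. Hence

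$$
\beta(q,B)\le Eq. \tag{2}
$$

A pseudo-expectation on a sub-box is also one on $B$. So is one that acts on some coordinates and fixes the others at values within their bounds.

Pseudo-expectations are exactly the feasible points of the semidefinite relaxation with RLT constraints. Our upper bounds exhibit underestimates and our lower bounds exhibit pseudo-expectations, so all results apply to that relaxation too.

Two elementary examples show that neither ingredient gives a logarithmic count by itself.

**EX1.** Minimize $(x_1+x_2+x_3-1)^2$ on $[0,1]^3$ using RLT, extended by the convex constraints $w_{jj}\ge x_j^2$. Suppose that a minimizer $x$ is at least $\sqrt\varepsilon$ from every facet of $B$. Then $w_{jj}=x_j^2+\varepsilon$ and $w_{jk}=x_jx_k-\varepsilon$ for $j\ne k$ are feasible, with value $-3\varepsilon$. A box with bound at least $-\varepsilon$ therefore covers area $O(\sqrt\varepsilon)$ of the optimal triangle, and $\Omega(\varepsilon^{-1/2})$ boxes are needed.

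**EX2.** Minimize $x_1x_2$ on $[0,1]^2$ using diagonal shifts alone. Convexity requires $p_1p_2\ge1/4$. Intersect a box with $[\sqrt\varepsilon,1]^2$ to obtain $[\ell,u]$, and put $\lambda_j=\ln(u_j/\ell_j)$. At $x_j=\sqrt{\ell_ju_j}$ we have $(x_j-\ell_j)(u_j-x_j)\ge x_j^2\lambda_j^2/4$, so the shift subtracts at least $x_1x_2\lambda_1\lambda_2/4$. Since $x_1x_2\ge\varepsilon$, a bound of at least $-\varepsilon$ forces $\lambda_1\lambda_2\le8$. Comparing areas in logarithmic coordinates shows that at least $\ln^2(1/\varepsilon)/32$ boxes are needed.

## 3. A branch-and-bound tree

Let $q$ be a quadratic function on $X=[0,1]^n$ with minimum zero, and let $Z$ be its set of minimizers. Call a face of $X$ *optimal* if its relative interior meets $Z$. The idea is that near an optimal face, only the variables fixed on that face need to be subdivided.

We first record a growth property. It is a special case of an error bound of Luo and Sturm [16]. The short proof follows the approach of Luo and Tseng [17].

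**LEMMA 3.1.** *There is $c>0$ such that $q(x)\ge c\,\operatorname{dist}_\infty(x,Z)^2$ for all $x\in X$.*

*Proof.* Otherwise there are points $x^k\notin Z$ with $q(x^k)/\operatorname{dist}_\infty(x^k,Z)^2\to0$. In particular, $q(x^k)\to0$. Let $y^k$ minimize $q(y)+\|y-x^k\|^2$ over $X$, so that

$$
q(y^k)+\|y^k-x^k\|^2\le q(x^k).
$$

Passing to a subsequence, assume that all $y^k$ lie in the relative interior of one face $F$ and converge to some $\bar y\in Z$.

Let $S$ be the polyhedron of points $y\in F$ at which $\partial_jq(y)$ is zero for variables free on $F$, nonnegative for variables fixed at $0$, and nonpositive for variables fixed at $1$. By its optimality conditions, $y^k$ violates each of these requirements by at most $2\|y^k-x^k\|$. Thus $\bar y\in S$. For $y,y'\in S$,

$$
q(y')-q(y)=\tfrac12(\nabla q(y)+\nabla q(y'))^T(y'-y)=0,
$$

so $S\subseteq Z$.

Hoffman's theorem [13] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its constraints. Hence $\operatorname{dist}_\infty(x^k,Z)=O(\|y^k-x^k\|)=O(\sqrt{q(x^k)})$, a contradiction. □

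Next, we decompose $q$ around an optimal face. By reflection, it suffices to consider faces through the origin. Write $I$ for the complement of an index set $J$.

**LEMMA 3.2.** *Suppose that the face $\{x\in X:x_J=0\}$ is optimal. Then*

$$
q(x)=\|h(x)\|^2+\sum_{j\in J}x_j\mu_j(x_I)+x_J^TGx_J, \tag{3}
$$

*where $h$ is an affine map, $G$ is symmetric, and each $\mu_j$ is affine and nonnegative on $[0,1]^I$.*

*Proof.* Let $z$ be a minimizer in the relative interior of the face, and put $\xi=x_I-z_I$. Then $Q_{II}$ is positive semidefinite and $q(x_I,0)=\xi^TQ_{II}\xi$.

Every point $(x_I,0)\in X$ with $Q_{II}\xi=0$ is therefore a global minimizer. At all such points, the affine function $\partial_jq(x_I,0)$ is nonnegative for each $j\in J$. The affine form of Farkas' lemma gives

$$
\partial_jq(x_I,0)=\mu_j(x_I)+y_j^TQ_{II}\xi,
$$

with $\mu_j$ affine and nonnegative on $[0,1]^I$. Let $Y$ have columns $y_j$. Expanding $q$ in $x_J$ yields

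$$
q(x)=\xi^TQ_{II}\xi+(Yx_J)^TQ_{II}\xi+\sum_{j\in J}x_j\mu_j(x_I)+x_J^TQ_{JJ}x_J.
$$

Complete the square with $h=Q_{II}^{1/2}(\xi+\tfrac12Yx_J)$ and $G=Q_{JJ}-\tfrac14Y^TQ_{II}Y$. □

Let $\mathcal J$ consist of $\{1,\dots,n\}$ and all sets $J$ for which the face $x_J=0$ is optimal. The decomposition gives an underestimate whose accuracy does not depend on the widths in $I$.

**LEMMA 3.3.** *There is $K>0$ with the following property. Let $J\in\mathcal J$, $\theta>0$ and $0<\eta\le1$. If $B=[\ell,u]\subseteq X$ satisfies $u_j\le\theta$ and $u_j-\ell_j\le\eta\theta$ for all $j\in J$, then*

$$
\beta(q,B)\ge(1-\eta)\min_Bq-K\eta\theta^2.
$$

*Proof.* For $J=\{1,\dots,n\}$, this follows from (1). Otherwise use (3), and take

$$
\rho=\sum_{j\in J}(x_j-\ell_j)\mu_j(x_I)+\|G\|\sum_{j\in J}(x_j-\ell_j)(u_j-x_j).
$$

Then $\rho\in P(B)$, and

$$
q-\rho=\|h(x)\|^2+\sum_{j\in J}\ell_j\mu_j(x_I)+x_J^TGx_J-\|G\|\sum_{j\in J}(x_j-\ell_j)(u_j-x_j)
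$$

is convex.

Given $x\in B$, let $x'=(x_I,\ell_J)\in B$. We compare the four terms with those of $q(x')$. The implied constants depend only on the decomposition.

- We have $\|h(x)-h(x')\|=O(\eta\theta)$. The inequality $\|a+e\|^2\ge(1-\eta)\|a\|^2-\|e\|^2/\eta$ gives $\|h(x)\|^2\ge(1-\eta)\|h(x')\|^2-O(\eta\theta^2)$.
- The second term is nonnegative, so it is at least $1-\eta$ times itself.
- We have $x_J^TGx_J\ge\ell_J^TG\ell_J-O(\eta\theta^2)\ge(1-\eta)\ell_J^TG\ell_J-O(\eta\theta^2)$.
- The last term is $O(\eta^2\theta^2)$ in absolute value.

Summing gives $(q-\rho)(x)\ge(1-\eta)q(x')-O(\eta\theta^2)$. Since $\mathcal J$ is finite, one constant $K$ serves for all $J$. □

The last ingredient is combinatorial. It locates the distance to the nearest optimal face on a logarithmic scale. A *discrete box* is a product of intervals of integers.

**LEMMA 3.4.** *Let $M=2^k$, and let $g(t)=\min_{J\in\mathcal J}\max_{j\in J}t_j$, where $\mathcal J$ is any nonempty family of nonempty index sets. Then $\{1,\dots,M\}^n$ can be partitioned into discrete boxes on which $g$ is constant, using*

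*(1) at most $3^nM$ boxes, or*

*(2) the leaves of a tree with at most $2^{n(n-1)/2}M(k+1)^{n-1}$ leaves.*

*Proof.* Whether $g(t)=s$ depends only on which of $t_j<s$, $t_j=s$ and $t_j>s$ holds for each $j$. Each such pattern is a discrete box, so every level set is a disjoint union of at most $3^n$ boxes. This proves (1).

For (2), cut every coordinate into a low and a high half. The all-low and all-high boxes are instances with $M/2$ in place of $M$. Consider any other box. If some $J\in\mathcal J$ contains only low coordinates, then $g$ is the minimum over those sets $J$. Otherwise every $J$ contains a high coordinate, and $g$ is unchanged when the low coordinates are deleted. In either case, $g$ is a function of the same form in at most $n-1$ variables, each ranging over the same half.

Let $2^kU(n,k)$ be the worst-case number of leaves needed with at most $n$ variables. Then $U(1,k)=U(n,0)=1$ and

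$$
U(n,k)\le U(n,k-1)+2^{n-1}U(n-1,k-1).
$$

Induction gives $U(n,k)\le2^{n(n-1)/2}(k+1)^{n-1}$. □

**PROPOSITION 3.1.** *For every instance with $m=0$, there is a constant $C$, depending on the instance, such that*

$$
N(\varepsilon)\le C\log(1/\varepsilon),\qquad T(\varepsilon)\le C\log(1/\varepsilon)\,(\log\log(1/\varepsilon))^{n-1}. \tag{4}
$$

*The boxes in the first bound can be chosen to partition $X$.*

*Proof.* Rescale so that $X=[0,1]^n$, and put $q=f^0-z^*$. Cut every coordinate at $1/2$. By reflection, it suffices to treat $[0,1/2]^n$. If $\emptyset\in\mathcal J$, then $q$ is convex by (3), and one box is enough. Otherwise define

$$
\psi(x)=\min_{J\in\mathcal J}\max_{j\in J}x_j .
$$

We claim that $\psi(x)\le\|x-z\|_\infty$ for all $x\in[0,1/2]^n$ and $z\in Z$. If some $z_j=1$, the right side is at least $1/2\ge\psi(x)$. If not, then $J=\{j:z_j=0\}$ belongs to $\mathcal J$, and the claim follows. Lemma 3.1 now gives $q\ge c\psi^2$ on $[0,1/2]^n$.

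Choose $\eta$ with $1/\eta$ an integer and $(1-\eta)c/4\ge K\eta$. Choose the least power of two $M$ with $K4^{-M}\le\varepsilon$, so that $M=O(\log(1/\varepsilon))$. Put $\theta_0=0$ and $\theta_i=2^{i-M-1}$ for $i=1,\dots,M$. Identify $t\in\{1,\dots,M\}^n$ with the cell $\prod_j[\theta_{t_j-1},\theta_{t_j}]$, and apply Lemma 3.4.

Consider a resulting box on which $g=s$. Evaluating $g$ at its upper corner gives a set $J\in\mathcal J$ such that $x_j\le\theta_s$ throughout the box for all $j\in J$. Divide each edge indexed by $J$ into $1/\eta$ equal parts, and let $B$ be any piece.

If $s=1$, Lemma 3.3 gives $\beta(q,B)\ge-K\theta_1^2\ge-\varepsilon$. If $s\ge2$, then $\psi\ge\theta_{s-1}=\theta_s/2$ on $B$, and Lemma 3.3 gives

$$
\beta(q,B)\ge(1-\eta)c\,\theta_s^2/4-K\eta\theta_s^2\ge0.
$$

Every piece is thus fathomed. The total count is at most $(2/\eta)^n$ times the corresponding count in Lemma 3.4. □

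We now return to constrained problems. A *finite Lagrangian certificate* is a finite cover of $X$ by boxes $B^i$, together with multipliers $v^i\ge0$ such that $\phi(x,v^i)\ge z^*$ on $B^i$. An equation is treated as two inequalities.

**PROPOSITION 3.2.** *If QCQP has a finite Lagrangian certificate, then (4) holds for some constant $C$. Such a certificate exists in each of the following cases.*

*(1) For every global minimizer $x^*$, there is $v\ge0$ with $\phi(x,v)\ge z^*$ for all $x\in X$ near $x^*$.*

*(2) The constraints are linear equations $Ax=b$ and their products with each variable. At every global minimizer, the columns of $A$ for the variables strictly between their bounds form a matrix of full row rank.*

*Proof.* Cut $X$ at every endpoint of every $B^i$. This gives a finite tree in which each leaf lies in some $B^i$. Apply Proposition 3.1 to $\phi(\cdot,v^i)$ on that leaf.

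In case (1), every point of $X$ has a neighborhood on which some Lagrangian is at least $z^*$. At a feasible nonoptimal point, take $v=0$. At an infeasible point, put a large multiplier on a violated constraint. Compactness gives a finite certificate.

In case (2), fix a minimizer $x^*$ and choose a basis among the variables strictly between their bounds. Let $\pi(x)$ keep the nonbasic coordinates of $x$ and solve $Ax=b$ for the basic ones. For $x\in X$ near $x^*$, the point $\pi(x)$ is feasible, so $f^0(\pi(x))\ge z^*$. Moreover, $\pi(x)-x$ is linear in $Ax-b$. Hence $f^0\circ\pi-f^0$ is a sum of products of equations with affine functions, and $f^0\circ\pi$ is a Lagrangian. Case (1) applies. □

## 4. Finite termination

LagInt relies on the interval Newton method to finish without a tolerance. For $m=0$, we now determine when bounding alone can finish. Branching at a minimizer for this purpose is an idea used by Shectman and Sahinidis [20] for separable concave programs.

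Call a symmetric matrix *decomposable* if it is the sum of a positive semidefinite matrix and a symmetric nonnegative matrix. The empty matrix counts as decomposable.

**LEMMA 4.1.** *If $A$ is symmetric of order $d$ and not decomposable, there are $\alpha\in(0,1)$ and $\gamma>0$ with the following property. For every $s>0$, some pseudo-expectation on $[\alpha s,s]^d$ satisfies $E(y^TAy)\le-\gamma s^2$.*

*Proof.* The decomposable matrices form a closed convex cone. Separation gives a positive semidefinite, nonnegative matrix $Y$ with $\langle A,Y\rangle<0$. After adding a small multiple of the identity and scaling, we may assume that $Y$ is positive definite with entries in $[0,1]$.

Set $Ey_j=\tau$ and $Ey_jy_k=\tau Y_{jk}$, where $0<\tau\le1/2$ is small enough that $Y-\tau\mathbf 1\mathbf 1^T$ is positive semidefinite. Then $E$ is nonnegative on squares. The products of bound factors of $[0,1]^d$ have values

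$$
\tau Y_{jk},\qquad \tau(1-Y_{jk}),\qquad 1-2\tau+\tau Y_{jk},
$$

all of which are nonnegative. Also, $E(y^TAy)<0$. This strict inequality survives the substitution $y\mapsto\alpha\mathbf 1+(1-\alpha)y$ for small $\alpha>0$. Finally, scale by $s$. □

Let $m=0$ and $q=f^0-z^*$. For a global minimizer $z$, put $\Lambda(z)=\{j:\partial_jq(z)=0\}$. Call $\sigma\in\{-1,1\}^n$ *admissible* if $z+\delta\sigma\in X$ for small $\delta>0$, and define

$$
A(z,\sigma)=(\sigma_j\sigma_kQ_{jk})_{j,k\in\Lambda(z)}.
$$

**PROPOSITION 4.1.** *Let $m=0$. If $A(z,\sigma)$ is decomposable for every global minimizer $z$ and every admissible $\sigma$, then there is a finite tree whose leaves are fathomed with $\varepsilon=0$. Otherwise, $N(\varepsilon)=\Theta(\log(1/\varepsilon))$.*

*Proof.* Fix $z$ and $\sigma$, write $\Lambda=\Lambda(z)$, and use coordinates $y_j=\sigma_j(x_j-z_j)$. Then

$$
q=\sum_{j\notin\Lambda}y_j\,(a_j+h_j(y))+y_\Lambda^TA(z,\sigma)y_\Lambda,
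$$

where $a_j>0$ and $h_j$ is linear. Choose $\delta>0$ so that the box $B=\{0\le y\le\delta\mathbf 1\}$ lies in $X$ and each $a_j+h_j$ is nonnegative on it.

Suppose that all the matrices are decomposable. The first sum and the nonnegative part of $A(z,\sigma)$ belong to $P(B)$, and the remainder is convex and nonnegative. Thus $\beta(q,B)\ge0$. As $\sigma$ varies, these boxes cover a neighborhood of $z$ in $X$. By (1), every nonoptimal point also has a neighborhood with nonnegative bound. Take a finite subcover and cut at all its endpoints to obtain the tree.

Now suppose that some $A(z,\sigma)$ is not decomposable, and take $\alpha,\gamma$ from Lemma 4.1. Consider the points with $y_\Lambda=s\mathbf 1$ and all other coordinates zero, for $s=\delta\alpha^i$, $i\ge0$, and $\gamma s^2>\varepsilon$. There are $\Omega(\log(1/\varepsilon))$ of them. A box containing two of them contains $[\alpha s,s]^\Lambda\times\{0\}$, where $s$ is the larger value. By (2), its bound is at most $-\gamma s^2<-\varepsilon$. Hence $N(\varepsilon)=\Omega(\log(1/\varepsilon))$, and Proposition 3.1 supplies the matching upper bound. □

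A symmetric matrix is *copositive* if its quadratic form is nonnegative on the nonnegative orthant. Diananda [9] proved that every copositive matrix of order at most four is decomposable.

**COROLLARY 4.1.** *Let $m=0$. Suppose that at every global minimizer, at most four variables are at a bound with zero partial derivative. Then there is a finite tree for $\varepsilon=0$. In particular, this holds when $n\le4$ or when all minimizers are strictly complementary.*

*Proof.* Write $A=A(z,\sigma)$. Split $\Lambda(z)$ into the set $I$ of variables strictly between their bounds and the set $J$ of the others. Optimality of $z$ implies that $y^TAy\ge0$ on $\mathbb R^I\times\mathbb R^J_+$. Hence $A_{II}$ is positive semidefinite, and the columns of $A_{IJ}$ are orthogonal to its kernel. We can therefore write

$$
y^TAy=(y_I+Yy_J)^TA_{II}(y_I+Yy_J)+y_J^TSy_J .
$$

Taking $y_I=-Yy_J$ shows that $S$ is copositive. Its order is at most four, so $S$, and hence $A$, is decomposable. □

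## 5. Worst-case examples

The Horn form

$$
H(x)=\Big(\sum_{j=1}^5x_j\Big)^2-4\sum_{j=1}^5x_jx_{j+1},\qquad x_6=x_1,
$$

is copositive but not decomposable [9, 12]. By Proposition 4.1, its minimization over $[0,1]^5$ needs $\Theta(\log(1/\varepsilon))$ boxes.

Arbitrary partitions into boxes can be smaller than those produced by recursive cuts, a phenomenon familiar from binary space partitions [19]. Several copies of $H$ show that this gap occurs here.

**PROPOSITION 5.1.** *Fix $r\ge1$, and minimize $\sum_{k=1}^rH(x^k)$ over $[0,1]^{5r}$. Then $N(\varepsilon)=\Theta(\log(1/\varepsilon))$, but*

$$
T(\varepsilon)=\Omega\big(\log(1/\varepsilon)\,(\log\log(1/\varepsilon))^{r-1}\big).
$$

*Proof.* Here $z^*=0$. The matrix at the origin is not decomposable, since it has the Horn matrix as a principal submatrix. This gives the claim about $N$.

For the claim about $T$, we use two evaluations. First, $H(s\mathbf 1)=5s^2$. Second, if two cyclically adjacent coordinates equal $s'$ and the other three equal $s\le s'$, then

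$$
H=4ss'+s^2\le5ss'. \tag{5}
$$

Take $\alpha,\gamma$ from Lemma 4.1 for $H$, and choose $\omega\ge1/\alpha$ with $\gamma\omega^2>5r$. Put $s_i=\omega^{i-M}$ for $i=0,\dots,M$, where $M$ is the largest integer with $s_0^2\ge\varepsilon$. Thus $M=\Theta(\log(1/\varepsilon))$.

A *witness of type $k$ and level $i$* is a point with $x^k=s_i\mathbf 1$ and $H(x^{k'})\le5s_i^2$ for all $k'\ne k$. Suppose that a box contains witnesses of the same type at levels $i<i'$. Apply Lemma 4.1 to block $k$ at scale $s_{i'}$, and fix the other blocks as in the level-$i$ witness. By (2), the bound is at most

$$
-\gamma s_{i'}^2+5(r-1)s_i^2<-\varepsilon.
$$

A fathomed box therefore contains witnesses of at most one level per type, and at most $r$ levels in all.

Fix a tree with fathomed leaves. For a node $B$ and a set $\Gamma$ of levels, let $D(B,\Gamma)$ count the pairs consisting of a leaf contained in $B$ and a level in $\Gamma$ for which that leaf contains a witness. The tree has at least $D(X,\{0,\dots,M\})/r$ leaves.

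For $\Gamma=\{p,\dots,p'\}$, say that $(B,\Gamma)$ has *$d$ open blocks* if

- in $d$ of the blocks, $B$ contains $[s_p,s_{p'}]^5$, and
- in each remaining block, $B$ contains a point with $H\le5s_p^2$.

We claim that there are constants $c_d>0$ such that, for $d\ge1$ and $w=|\Gamma|$,

$$
D(B,\Gamma)\ge c_dF_d(w),\qquad F_d(w)=w(1+\log w)^{d-1}. \tag{6}
$$

The root has $r$ open blocks, so (6) proves the proposition.

If $d\ge1$, then $B$ contains witnesses of one type at every level of $\Gamma$. Hence $D(B,\Gamma)\ge w$. This settles $d=1$ with $c_1=1$, and settles $w=1$ for any $c_d\le1$. We proceed by induction on $d$ and then on $w$.

For $w\ge2$, such a node cannot be a leaf. If its cut concerns a block that is not open, or lies outside $(s_p,s_{p'})$, then one child has the same open blocks for $\Gamma$. Pass to that child, which cannot increase $D$. Eventually we reach a cut $x^k_j=a$ in an open block with $s_i\le a<s_{i+1}$ and $p\le i<p'$.

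Let $B^-$ and $B^+$ be the lower and upper children. Put $\Gamma^-=\{p,\dots,i\}$ and $\Gamma^+=\{i+1,\dots,p'\}$, with sizes $w^-$ and $w^+$. Let $\Gamma'$ consist of the top $\lfloor w^-/2\rfloor$ levels of $\Gamma^-$. Then:

- $(B^-,\Gamma^-)$ and $(B^+,\Gamma^+)$ have $d$ open blocks.
- $(B^-,\Gamma^+)$ has $d-1$ open blocks, because block $k$ of $B^-$ contains $s_p\mathbf 1$.
- If $\Gamma'\neq\emptyset$, then $(B^+,\Gamma')$ has $d-1$ open blocks. Indeed, set coordinate $j$ and one neighbor to $s_{i+1}$, and set the other three to $s_p$. By (5), $H\le5s_ps_{i+1}$, which is at most $5s_e^2$ for every $e\in\Gamma'$.

These four terms count disjoint sets of pairs. One of $\Gamma^+$ and $\Gamma'$ has size $w'\ge\max\{1,w/4\}$, and so $1+\log w'\ge(1+\log w)/3$. The induction hypotheses give

$$
D(B,\Gamma)\ge c_d[F_d(w^-)+F_d(w^+)]+\frac{c_{d-1}}{4\cdot3^{d-2}}F_{d-1}(w).
$$

On the other hand, the mean value theorem and the fact that binary entropy is at most one give

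$$
\begin{aligned}
F_d(w)-F_d(w^-)-F_d(w^+)
&\le(d-1)(1+\log w)^{d-2}\Big[w^-\log\frac w{w^-}+w^+\log\frac w{w^+}\Big]\\
&\le(d-1)F_{d-1}(w).
\end{aligned}
$$

Thus (6) holds with $c_d=c_{d-1}/(4\cdot3^{d-2}(d-1))$. □

The last example shows that the rank condition in Proposition 3.2 cannot be dropped. It also shows that a zero duality gap is not enough if the dual optimum is not attained. The objective is the Clauser–Horne–Shimony–Holt inequality [8], and the pseudo-expectation is its quantum violation [7].

Let $x,y\in[0,1]^4$ satisfy

$$
x_1+x_2=x_3+x_4,\qquad y_1+y_2=y_3+y_4. \tag{7}
$$

Write $x_0=x_1+x_2$, $\xi=x_1-x_2$ and $\xi'=x_3-x_4$. Define $y_0,\zeta,\zeta'$ from $y$ in the same way, and put

$$
f(x,y)=2x_0y_0-\xi(\zeta+\zeta')-\xi'(\zeta-\zeta').
$$

Under (7), we have $|\xi|,|\xi'|\le x_0$ and $|\zeta+\zeta'|+|\zeta-\zeta'|\le2y_0$. Hence $f\ge0$, with equality at the origin.

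**PROPOSITION 5.2.** *Fix $r\ge1$. Minimize $\sum_{k=1}^rf(x^k,y^k)$ over $[0,1]^{8r}$, subject to (7) in every block and the products of these equations with every variable. The exact Lagrangian dual has no gap on the initial box, but $N(\varepsilon)=\Omega(\log^r(1/\varepsilon))$.*

*Proof.* The sum of the squared residuals of (7) is a linear combination of the constraints. As its multiplier tends to infinity, compactness shows that the minimum of the Lagrangian tends to $z^*=0$.

Let $e_1,e_2,e_3,e_4$ be formal variables with mean zero. Let their second moments be the inner products of the unit vectors

$$
(1,0),\qquad(0,1),\qquad(1,1)/\sqrt2,\qquad(1,-1)/\sqrt2 .
$$

For $a,b>0$, substitute

$$
x_{1,2}=a(1\pm0.9e_1),\quad x_{3,4}=a(1\pm0.9e_2),\quad y_{1,2}=b(1\pm0.9e_3),\quad y_{3,4}=b(1\pm0.9e_4).
$$

Each bound factor of $[0.1a,1.9a]^4\times[0.1b,1.9b]^4$ becomes a positive multiple of some $1\pm e_i$. Since $|Ee_ie_j|\le1$, we obtain a pseudo-expectation on this box. It vanishes on all the constraints, because (7) holds identically. Its value on $f$ is

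$$
Ef=ab\,(8-3.24\cdot2\sqrt2)<-ab.
$$

Put $\omega=32r$, and let $M$ be the largest integer with $S=\omega^{-M}\ge\varepsilon$. Consider the $(M+1)^r$ feasible points

$$
x^k=\omega^{-i_k}\mathbf 1,\qquad y^k=\omega^{i_k-M}\mathbf 1,\qquad i_k\in\{0,\dots,M\}.
$$

At each of them, every block has value $8S$.

Suppose that a box contains two of these points, and that they differ in block $k$. In that block it contains $[a'/\omega,a']^4\times[b'/\omega,b']^4$ for some $a',b'$ with $a'b'\ge\omega S$. Since $\omega\ge19$, we can use the pseudo-expectation with $a=a'/1.9$ and $b=b'/1.9$. Fix the other blocks at one of the two points. By (2), every choice of multipliers gives a bound of at most

$$
-\omega S/3.61+8(r-1)S<-S\le-\varepsilon.
$$

Thus each fathomed box contains at most one of the points. □

## 6. Conclusions and future work

For a fixed problem with a finite Lagrangian certificate, convexification with bound-factor products costs at most one logarithm in the number of boxes. This order is attained with five variables and no constraints other than bounds. Neither RLT nor diagonal shifts alone give such a guarantee. Requiring the boxes to come from a tree costs a further power of $\log\log(1/\varepsilon)$ in the worst case.

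Several questions remain open:

1. For box-constrained problems with $n=5r$, the worst-case power of $\log\log(1/\varepsilon)$ lies between $r-1$ and $n-1$. Its exact value is not determined here.
2. Section three chooses its cuts from the optimal faces. It would be useful to find a branching rule that attains comparable trees from the node relaxations alone.
3. Proposition 5.2 rules out a single logarithm for arbitrary linear equations. A description of the polytopes on which one logarithm suffices for every quadratic objective would extend Proposition 3.2.
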